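# A Short Proof of Knowledge Removal in Sampling-based Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy law lets individuals withdraw their data, and retraining after every request is expensive. For posteriors sampled by Markov chain Monte Carlo (MCMC), Fu, He and Tao (2022) proposed to translate all samples by an influence function. They proved that, when $m$ of $N$ points are deleted, this translation is within $\mathcal O(m^2/N^2)$ of the locally optimal one. Their main guarantee is that its KL-divergence to the retrained posterior is within $\mathcal O(m^4/N^3)$ of the locally optimal value. Their proof constructs a curve of minimizers and bounds two of its derivatives. In this paper, we derive both estimates from a single inequality, whose three-step proof involves no minimizer of the retained objective. The estimates hold under the original assumptions, for every deletion size, with explicit constants that do not involve the dimension. A Gaussian example shows that both rates are attained.

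## 1 Introduction

The right to be forgotten asks the owner of a model to undo the effect of specified training data. Machine unlearning tries to do so without retraining. When the model is a collection of MCMC samples, there is no single fitted parameter to correct.

Fu, He and Tao (2022) resolve this by moving every sample by the same vector. They measure the result by its KL-divergence to the posterior of the remaining data, and show that an explicit shift is nearly as good as the locally optimal one. Their proof begins with the unknown optimal shift. It lowers the weight of the deleted data continuously, follows the minimizer by the implicit function theorem, and bounds the velocity and acceleration of the resulting curve. A Taylor expansion along the curve locates the optimal shift, and another expansion around that shift gives the KL bound.

We start instead from the shift that the algorithm outputs. Its defining equation cancels the leading term in the gradient of the KL-divergence. Strong convexity then compares it with all other local shifts at once. The KL bound follows without locating the optimum, and the location of the optimum can be read from the same inequality.

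This paper makes three contributions. (1) We prove one comparison inequality for the algorithm's shift (Theorem 1). (2) We deduce both the influence estimate and the knowledge removal guarantee of Fu, He and Tao (Theorem 2). This includes deletions of almost all the data and shifts that leave the region of strong convexity. (3) We show that the rates cannot be improved.

## 2 Related Works

**Bayesian unlearning.** Nguyen et al. (2020) study unlearning through variational inference. The algorithm and theorems treated here are those of Fu, He and Tao (2022), and their curve argument already appears in Fu et al. (2021). We know of no other published proof of their KL guarantee.

**Accuracy of influence functions.** In empirical risk minimization, a parameter error of order $m^2/N^2$ is well known. For influence functions, see Giordano et al. (2019) and Suriyakumar and Wilson (2022, Lemma 1). For Newton steps, see Sekhari et al. (2021). Wilson et al. (2020) obtain leave-one-out bounds by comparing the influence estimate with a Newton step, and that step with the retrained minimizer.

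Such arguments can be adapted to shorten the proof of Fu, He and Tao. One would bound how far the minimizer moves, expand the gradient, deduce the parameter error, and then expand the KL-divergence around the minimizer. Our main argument keeps only one expansion, that of the gradient. It needs no stability estimate, no intermediate Newton step and no prior bound on the parameter error.

**Gradient residuals.** The closest earlier idea is that of Guo et al. (2020, Theorems 1 and 4), who bound the gradient of the retained loss after a Newton step. Rubinstein and Hopkins (2026) turn such a residual into a parameter error under local assumptions, and reach the influence function by a further comparison. We borrow the residual idea. Our last step, from a small gradient to a small objective gap, is the classical inequality of Polyak (1963). Neither tool is new. Our contribution is the observation that, applied directly at the influence shift, they give both theorems together.

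## 3 Preliminaries

Let $p(\theta)$ be a prior density on $\mathbb R^d$, let $p(z|\theta)$ be a likelihood, and let $S$ be a dataset of $N\ge1$ points. For $T\subseteq S$, write
$$
p(\theta,T)=p(\theta)\prod_{z\in T}p(z|\theta),\qquad p_T(\theta)=\frac{p(\theta,T)}{p(T)},
$$
where $p(T)\in(0,\infty)$ is the normalizing constant. The symbol $\mathbb E$ denotes expectation over $\theta\sim p_S$. Norms are Euclidean for vectors and spectral for matrices. We keep two conventions of Fu, He and Tao: MCMC samples exactly from $p_S$, and derivatives may be exchanged with expectations.

Let $S'\subseteq S$ be the data to be deleted, and put
$$
m=|S'|,\qquad n=N+1 .
$$
Thus $n$ counts the data points together with the prior.

**Definition 1 (Fu, He and Tao).** The *MCMC influence function* is
$$
\mathcal I(S')=-\big(\mathbb E\,\nabla_\theta^2\log p(\theta,S)\big)^{-1}\sum_{z\in S'}\mathbb E\,\nabla_\theta\log p(z|\theta).
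$$
The *MCMC unlearning algorithm* replaces each sample $\theta_i$ by $\theta_i-\mathcal I(S')$. It performs *$\varepsilon$-knowledge removal* if
$$
\mathrm{KL}\big(p_S(\cdot+\mathcal I(S'))\,\|\,p_{S-S'}\big)\le\varepsilon .
$$

## 4 Analysis of the MCMC Unlearning Algorithm

This section states the comparison inequality and the guarantees that follow from it. Complete proofs are in Appendix A.

### 4.1 Methodology

Write
$$
K(\delta)=\mathrm{KL}\big(p_S(\cdot-\delta)\,\|\,p_{S-S'}\big),\qquad u=-\mathcal I(S').
$$
The algorithm shifts $p_S$ by $u$, so its error is $K(u)$. We will bound $\nabla K(u)$. The assumptions concern the $n$ functions
$$
f(\delta)=-\mathbb E\log p(\theta+\delta),\qquad h(\delta,z)=-\mathbb E\log p(z|\theta+\delta)\quad(z\in S),
$$
which we call the *summands*.

Let $D$ be the set of admissible shifts, denoted $\mathrm{supp}(\delta)$ by Fu, He and Tao. As is implicit in their statement, the algorithm's shift is admissible. This is automatic if $D=\mathbb R^d$, and also under the hypothesis of Theorem 1 below.

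### 4.2 Knowledge Removal Analysis

**Assumption 1.** Each summand is finite and $L_1$-Lipschitz on $D$.

**Assumption 2.** On a neighborhood $V_2\subseteq D$ of the origin, each summand has an $L_2$-Lipschitz gradient and an $L_3$-Lipschitz Hessian.

**Assumption 3.** On a convex neighborhood $V_3\subseteq D$ of the origin, each summand is $\mu$-strongly convex, with $\mu>0$.

**Assumption 4.** The function $K$ has a local minimizer $\delta^*$ in $V_3$.

Assumptions 1–3 are those of Fu, He and Tao, imposed only on the dataset at hand. Their fourth assumption provides a local minimizer in $V_2\cap V_3$ for every weight of the deleted data, and we need this only for weight zero. The point $\delta^*$ is unique by strong convexity. It is the minimizer $\delta_S^{-S'}$ treated in their proof.

Fix $r>0$ such that $V_2\cap V_3$ contains the open ball $B_r$ of radius $r$ about the origin, and set
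$$
\kappa=\frac{L_1L_2}{\mu}+\frac{L_1^2L_3}{2\mu^2}.
$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let $m/n<\mu r/L_1$. Then $u\in B_r$, and every $\delta\in V_3$ satisfies*
$$
K(u)-K(\delta)\;\le\;\frac{\kappa m^2}{n}\|u-\delta\|-\frac{\mu(n-m)}{2}\|u-\delta\|^2\;\le\;\frac{\kappa^2m^4}{2\mu n^2(n-m)}. \tag{1}
$$

**Proof sketch.** The shift $u$ has length $\mathcal O(m/n)$. Its definition leaves only two remainders in $\nabla K(u)$, of sizes $n\|u\|^2$ and $m\|u\|$. Both are $\mathcal O(m^2/n)$, and strong convexity gives (1). See Appendix A.1.

The next result contains Theorems 1 and 2 of Fu, He and Tao.

**Theorem 2.** *Let Assumptions 1–4 hold. There is a constant $C$, depending only on $L_1,L_2,L_3,\mu$ and $r$, such that, whatever the size of $S'$,*
$$
\|\delta^*+\mathcal I(S')\|\le C\,\frac{|S'|^2}{N^2},\qquad |K(u)-K(\delta^*)|\le C\,\frac{|S'|^4}{N^3}.
$$
*In particular, the MCMC unlearning algorithm performs $\varepsilon$-knowledge removal with*
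$$
\varepsilon=\mathrm{KL}\big(p_S(\cdot-\delta^*)\,\|\,p_{S-S'}\big)+C\,\frac{|S'|^4}{N^3}.
$$

**Proof sketch.** Put $\delta=\delta^*$ in (1). The right side is the KL bound. The left side is nonnegative, so the middle expression is too, and this bounds $\|u-\delta^*\|$. If $m/n$ is not small, crude bounds already have the required order. See Appendix A.2.

**Remark 1.** The original proof treats $N/(N-m)$ as bounded, and applies local derivative bounds between $u$ and $\delta^*$ without checking that this segment stays in the region where they hold. Theorem 2 needs neither restriction.

**Remark 2.** As in the original theorem, $K(\delta^*)$ is the error that no shift in $V_3$ can remove, and we do not estimate it. The separate generalization bound of Fu, He and Tao uses the influence analysis only through $\|\mathcal I(S')\|=\mathcal O(m/N)$, which is Eq. (5) below.

## 5 A Gaussian Example

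This section checks that the bounds are sharp. Let $\theta\sim\mathcal N(0,1)$ and $z|\theta\sim\mathcal N(\theta,1)$. Let half of the points of $S$ equal $1$ and half equal $-1$, and delete $m\ge1$ copies of $-1$.

Then $p_S=\mathcal N(0,1/n)$. Up to additive constants, $f(\delta)=\delta^2/2$, $h(\delta,z)=(\delta-z)^2/2$ and $K(\delta)=(n-m)\delta^2/2-m\delta$. Hence $u=m/n$ and $\delta^*=m/(n-m)$, so
$$
\delta^*-u=\frac{m^2}{n(n-m)},\qquad K(u)-K(\delta^*)=\frac{m^4}{2n^2(n-m)}.
$$

Take $D=V_2=V_3=(-r,r)$ and $m/n<r/(1+r)$. Assumptions 1–4 hold with $L_1=1+r$, $L_2=\mu=1$ and $L_3=0$, so $\kappa=1+r$. Both rates in Theorem 2 are attained. The final bound in (1) exceeds the true gap by the factor $(1+r)^2$, which tends to $1$ as $r\to0$.

## 6 Conclusion

The knowledge removal guarantee for MCMC can be proved without tracking how the optimal shift depends on the data. One gradient estimate at the algorithm's output, followed by strong convexity, gives both the KL guarantee and the accuracy of the influence function at their exact orders.

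## A Proofs

Let $F$ be the sum of all $n$ summands, let $R=\sum_{z\in S'}h(\cdot,z)$ be the sum of the $m$ deleted ones, and let $H=\nabla^2F(0)$. For $T\subseteq S$, a change of variables gives
$$
\mathrm{KL}\big(p_S(\cdot-\delta)\,\|\,p_T\big)=\mathbb E\big[\log p_S(\theta)-\log p_T(\theta+\delta)\big]=f(\delta)+\sum_{z\in T}h(\delta,z)+c_T, \tag{2}
$$
where $c_T=\log p(T)-\log p(S)-F(0)$ does not depend on $\delta$.

For $T=S$, the left side of (2) is nonnegative and vanishes at $\delta=0$, so the origin minimizes $F$. For $T=S-S'$, the left side is $K$. Therefore
$$
\nabla F(0)=0,\qquad K=F-R+\text{constant}. \tag{3}
$$
Since $\mathbb E\,\nabla_\theta^2\log p(\theta,S)=-H$ and $\sum_{z\in S'}\mathbb E\,\nabla_\theta\log p(z|\theta)=-\nabla R(0)$, Definition 1 reads
$$
Hu=\nabla R(0). \tag{4}
$$

### A.1 Proof of Theorem 1

**Step 1: the shift is short.** Assumption 3 gives $H\succeq n\mu I$, and Assumption 1 gives $\|\nabla R(0)\|\le mL_1$. So (4) yields, for every $m$,
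$$
\|u\|\le\frac{L_1m}{\mu n}. \tag{5}
$$
Under the hypothesis of the theorem, the segment $[0,u]$ thus lies in $B_r$.

**Step 2: its gradient is small.** By (3) and (4),
$$
\nabla K(u)=\big[\nabla F(u)-\nabla F(0)-Hu\big]-\big[\nabla R(u)-\nabla R(0)\big].
$$
The first bracket equals $\int_0^1(\nabla^2F(su)-H)u\,ds$. Assumption 2 and (5) therefore give
$$
\|\nabla K(u)\|\le\frac{nL_3}{2}\|u\|^2+mL_2\|u\|\le\frac{\kappa m^2}{n}.
$$

**Step 3: a small gradient suffices.** Up to a constant, $K$ is a sum of $n-m$ summands, so it is $\mu(n-m)$-strongly convex on $V_3$. For $\delta\in V_3$, this means
$$
K(u)-K(\delta)\le\langle\nabla K(u),u-\delta\rangle-\frac{\mu(n-m)}2\|u-\delta\|^2 .
$$
Step 2 and the Cauchy–Schwarz inequality give the first inequality in (1). The second is $ax-bx^2/2\le a^2/(2b)$ for $b>0$. ∎

### A.2 Proof of Theorem 2

Put $t=m/n$ and $t_0=\min\{1/2,\ \mu r/L_1\}$. Since $t^2\le m^2/N^2$ and $nt^4\le m^4/N^3$, it suffices to prove
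$$
\|u-\delta^*\|\le Ct^2,\qquad |K(u)-K(\delta^*)|\le Cnt^4 .
$$

**Case $t<t_0$.** By convexity, $\delta^*$ minimizes $K$ on $V_3$, which contains $u$. So the left side of (1) is nonnegative at $\delta=\delta^*$. Using $n-m\ge n/2$, the two inequalities in (1) give
$$
\|u-\delta^*\|\le\frac{4\kappa}{\mu}\,t^2,\qquad 0\le K(u)-K(\delta^*)\le\frac{\kappa^2}{\mu}\,nt^4 .
$$

**Case $t\ge t_0$.** Assumptions 1 and 3, together with $\nabla F(0)=0$, give
$$
\frac{n\mu}{2}\|\delta^*\|^2\le F(\delta^*)-F(0)\le nL_1\|\delta^*\| .
$$
Hence $\|\delta^*\|\le 2L_1/\mu$, and $\|u-\delta^*\|\le3L_1/\mu$ by (5). Since $K$ is $nL_1$-Lipschitz on $D$, we also have $|K(u)-K(\delta^*)|\le3nL_1^2/\mu$. Multiplying these two bounds by $(t/t_0)^2\ge1$ and $(t/t_0)^4\ge1$, respectively, puts them in the required form.

Both cases are covered by
$$
C=\max\Big\{\frac{4\kappa}{\mu},\ \frac{\kappa^2}{\mu},\ \frac{3L_1}{\mu t_0^2},\ \frac{3L_1^2}{\mu t_0^4}\Big\}.\qquad ∎
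$$
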